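\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\one}{\mathbf 1}

\title{Horizon-Free Dynamic Programming:\\ American Options at the Statistical Cost of One Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many sample paths are needed to solve an optimal stopping problem with a large number $T$ of dates. Existing guarantees for regression Monte Carlo deteriorate with $T$, because each step of the Bellman recursion adds an error. We show that this deterioration can be removed. Suppose that the payoff is bounded and that the optimal continuation value, as a function of time and state, has norm at most $B$ in a reproducing kernel Hilbert space. We give a polynomial-time algorithm that learns from $n$ paths an exercise rule with expected loss $O((B^2/n)^{1/4})$. The constant is absolute, and nothing further is assumed about the dynamics or the Bellman iterates. The rate is minimax optimal even when there is a single decision. We also obtain faster rates for kernels of low capacity, an oracle inequality for misspecified models, and the exact dependence on $T$ when every date has its own function space. Finally, we extend the horizon-free guarantee to control problems with several exercise rights, such as swing options.
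\end{abstract}

\section{Introduction and Related Work}

Dynamic programming reduces a sequential decision problem to a chain of conditional expectations. In high dimension these expectations are estimated by regression, and each estimate enters the target of the next. How the errors travel along the chain is a basic question in stochastic control, reinforcement learning (RL) and computational finance \citep{munos}.

The standard test case is the American option, for which regression Monte Carlo is in wide use \citep{ls,tvr01}. Its guarantees become weaker as the number $T$ of exercise dates grows. Finite-sample bounds for the Longstaff--Schwartz method have constants that are exponential in $T$ \citep{egloff,zanger}. Bounds for temporal-difference methods involve powers of the effective horizon \citep{tvr99,bhandari}. The method of \citet{chen} needs no function class and is polynomial in $T$ at fixed accuracy, but it must restart a simulator from intermediate states.

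Our starting point is the work of \citet{dvf}, who analyze kernel ridge regression (KRR) run backward in time; see \citet{multerer} for another kernel approach. They state a bound of the form
\begin{equation}\label{eq:dvf}
\sum_{t<T}c_P^{\,t}\,n_t^{-\gamma_t/(1+\gamma_t)}
\end{equation}
for the squared error of the initial value function. Here $n_t$ is the sample size at date $t$, and $\gamma_t$ is the exponent of a source condition imposed on the random regression target of that date. For an option, $c_P$ is the squared one-period discount factor. If the maturity is fixed and the dates are refined, then $c_P=1-O(1/T)$, and discounting no longer damps the sum. The bound is therefore lost in the limit of continuous exercise.

In RL, the question whether a long horizon is statistically harder than a single decision was posed by \citet{jiang}. Bounds with no polynomial dependence on the horizon are now known for tabular and linear transition models \citep{zjd,zhougu,zlcd}. If only the optimal action-value function is linear, general control problems can require exponentially many samples \citep{weisz}. For stopping, direct search over a class of rules needs a sample size logarithmic in $T$ \citep{goel}, but such a search is NP-hard in general \citep{guan}. To our knowledge, no efficient method was known whose sample size is independent of $T$ under an assumption on the optimal continuation value alone.

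\paragraph{Contributions}
We construct such a method. First, Theorem~\ref{thm:main} bounds the error of the value function and the loss of the learned exercise rule with absolute constants. If the continuation value has kernel norm at most $B$, then $O(B^2/\varepsilon^4)$ paths give loss $\varepsilon$. With $K$ features, $\widetilde O((B^2+K)/\varepsilon^2)$ paths suffice. Neither count depends on $T$, even logarithmically. The data are independent paths of an unknown Markov chain, with no assumption of smoothness, mixing or well-conditioned features.

Second, the theorem covers misspecified models through a Bellman residual that, for smooth functions above the payoff, stays bounded in the limit of continuous exercise. Third, Theorem~\ref{thm:lower} shows that the two sample sizes are optimal, the second up to logarithms when $B^2$ is of order $K$. It also shows that our residual cannot be replaced by the usual $L^2$ approximation error. Finally, Theorem~\ref{thm:swing} treats several exercise rights.

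Several ingredients are borrowed. We use the temporal-difference operator of \citet{tvr99}, with a matrix gain as in \citet{choi} and implicit steps as in \citet{tamar} and \citet{bianchi}. Our energy inequality is a pathwise relative of the a priori estimates for reflected backward equations \citep{elkaroui} and of Dirichlet-form analyses of policy evaluation \citep{ollivier,liu}. The treatment of the obstacle follows an idea of \citet{falk}. We also use a total variance argument \citep{azar} and the elliptical potential lemma \citep{abbasi}. The new step is to let the weights in the energy inequality jump at stopping times chosen by the learner. This gives control of the error at the few dates of each path that matter.

\paragraph{Organization}
Section~\ref{sec:setting} describes the model and Section~\ref{sec:algo} the algorithm. Section~\ref{sec:err} decomposes the error and states the main theorem. Section~\ref{sec:more} gives the lower bounds and the extension to several rights. The proofs are completed in the appendices.

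\section{Setting and Optimal Stopping Model}\label{sec:setting}

Let $X_0,\dots,X_T$ be a Markov chain on measurable spaces $\mathcal X_0,\dots,\mathcal X_T$. Write $\mu_t$ for the law of $X_t$ and $P_tg(x)=\E[g(X_{t+1})\mid X_t=x]$. Path-dependent problems are included by taking $X_t$ to be the history. Stopping at date $t$ pays $G_t(X_t)$, with any discounting included in $G_t$.

\begin{ass}[Payoff and data]\label{ass:data}
The measurable functions $G_t$ take values in $[0,1]$. The learner observes $n\ge2$ independent paths of the chain together with their payoffs.
\end{ass}

The value function $V$ and the continuation value $C$ are defined by
\begin{equation}\label{eq:dp}
V_T=G_T,\qquad C_t=P_tV_{t+1},\qquad V_t=\max\{G_t,C_t\}.
\end{equation}
Along a path we write $G_t$ for $G_t(X_t)$, and similarly for other functions. Sums over $t$ run from $0$ to $T-1$ unless otherwise indicated. The price is $\E V_0=\sup_\tau\E G_\tau$, and the loss of a stopping time $\tau$ is
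\[
\Loss(\tau)=\E V_0-\E G_\tau .
\]

A candidate for $C$ is a bounded measurable function $f=(f_t)_{t<T}$ on $\mathcal S=\{(t,x):t<T,\ x\in\mathcal X_t\}$. Its clipped value function is
\[
[f]_t=\min\{1,\max\{G_t,f_t\}\}\quad(t<T),\qquad [f]_T=G_T .
\]
In particular $[C]=V$. Given a tolerance $\eta>0$, we associate with $f$ the exercise rule
\[
\tau_\eta(f)=\min\{t\le T:\ [f]_t\le G_t+\eta\}.
\]
For $f=C$ this is the classical $\eta$-optimal stopping time \citep{peskir}.

To measure misspecification, we define for a candidate $h$ its Bellman residual $\beta$ and its \emph{defect} $\D(h)$:
\begin{equation}\label{eq:defect}
\beta_t=h_t-P_t[h]_{t+1},\qquad
\psi_t=\beta_t\min\{T\beta_t,\ \beta_t+[h]_t-G_t\},\qquad
\D(h)=\E\sum_t\psi_t .
\end{equation}
We have $0\le\psi_t\le T\beta_t^2$ and $\D(C)=0$. Since clipping and $P_t$ are nonexpansive in $L^2$,
\begin{equation}\label{eq:crude}
\D(h)\le4T\sum_t\|h_t-C_t\|_{L^2_{\mu_t}}^2 .
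\end{equation}
For $T=1$ the defect equals the squared $L^2$ error. For large $T$ it can be much smaller than \eqref{eq:crude} suggests.

\begin{example}[American Options]\label{ex:1}
In the Black--Scholes model, the log-prices $(Y_s)_{0\le s\le1}$ form a Brownian motion with drift in $\R^d$. Let $\mathcal A$ be its generator, including the time derivative. Put $X_t=Y_{t/T}$ and $G_t=\varphi(t/T,\cdot)$, where $\varphi$ is Lipschitz with values in $[0,1]$. The geometric basket put with unit strike is an instance.

Let $h_t=H(t/T,\cdot)$, where $\varphi\le H\le1$ and $\partial_sH$, $\nabla H$, $\nabla^2H$ are bounded and uniformly continuous. It\^o's formula gives $T\beta_t=-\mathcal AH(t/T,\cdot)+o(1)$, uniformly for $t\le T-2$. At the last date, $\beta_{T-1}=(H-\varphi)(1,\cdot)+o(1)$ and $\beta_{T-1}\ge-O(1/T)$. Hence
\[
\limsup_{T\to\infty}\D(h)\le
\E\int_0^1\Big((-\mathcal AH)\min\{-\mathcal AH,\,H-\varphi\}\Big)(s,Y_s)\,ds+2\,\E(H-\varphi)^2(1,Y_1).
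\]
The minimum on the right is the residual of the variational inequality for the American price.
\end{example}

\section{Sample-Based Value Function Approximation}\label{sec:algo}

We estimate the continuation values of all dates together, as one function on $\mathcal S$.

\begin{ass}[Reproducing Kernel Hilbert Space]\label{ass:rkhs}
The space $\HH$ is a separable reproducing kernel Hilbert space (RKHS) on $\mathcal S$. Its kernel $k$ is measurable and satisfies $k(z,z)\le1$.
\end{ass}

Along a path let $\phi_t=k((t,X_t),\cdot)$, so that $f_t=\langle f,\phi_t\rangle$. For a positive operator $\Lambda$, write $\langle f,g\rangle_\Lambda=\langle f,\Lambda g\rangle$ and let $\|\cdot\|_\Lambda$ be the corresponding norm. The algorithm reads each path once. It takes one implicit step per path, using a weighted sum of all temporal differences on that path.

\begin{algo}[Weighted implicit temporal differences]\label{alg}
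The inputs are $\lambda\ge1$ and $\eta>0$. Set $J=\lceil\log_2n\rceil$, $f^1=0$ and $\Lambda_1=\lambda\,\mathrm{Id}$. For $i=1,\dots,n$, do the following on path $i$.
\begin{enumerate}
\item \emph{Exercise date and leverage.} Compute $\tau=\tau_\eta(f^i)$ and, for $t<T$,
\[
\ell_t=\|\phi_t\|^2_{\Lambda_i^{-1}},\qquad L_t=\max_{s\le t}\ell_s,\qquad
m_t=\#\{1\le j\le J:\ L_t\ge2^{-j}\}.
\]
\item \emph{Weights.} Set
\begin{equation}\label{eq:weights}
\omega_t=1+\frac{t+1}{T}+\one\{t\ge\tau\}+\frac{m_t}{J},\qquad
F(f)=\sum_t\omega_t\,(f_t-[f]_{t+1})\,\phi_t .
\end{equation}
\item \emph{Implicit step.} Using the iteration of Lemma~\ref{lem:solver}, find $f^{i+1}$ with
\begin{equation}\label{eq:step}
\big\|f^{i+1}-f^i+\Lambda_i^{-1}F(f^{i+1})\big\|_{\Lambda_i}\le1/n .
\end{equation}
\item \emph{Gain.} If $m_{T-1}=0$, set $\Lambda_{i+1}=\Lambda_i$. Otherwise let $\sigma$ be the first date with $m_\sigma=m_{T-1}$, and set $\Lambda_{i+1}=\Lambda_i+J^{-1}\phi_\sigma\otimes\phi_\sigma$.
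\end{enumerate}
Return $\widehat C=\frac1n\sum_{i\le n}f^i$, $\widehat V_0=\frac1n\sum_{i\le n}[f^i]_0$, and the rule $\widehat\tau=\tau_\eta(f^i)$ for a uniformly random $i\le n$.
\end{algo}

Since $\lambda\ge1$, we have $L_t\le1$. Given the earlier paths, the weights are adapted and nondecreasing, and they lie in $[1,4]$. We set $\omega_{-1}=1$, and we write $L^i$ for the value of $L_{T-1}$ on path $i$.

\begin{remark}[Computation]
The equation in step 3 is strongly monotone. By Lemma~\ref{lem:solver}, the whole algorithm uses a number of arithmetic operations and kernel evaluations that is polynomial in $n$ and $T$.
\end{remark}

\section{Error Analysis and Backward Propagation}\label{sec:err}

We measure the capacity of the kernel by its information gain \citep{srinivas}. Let
\[
\Gamma_n(s)=\sup_{z_1,\dots,z_n\in\mathcal S}\log\det\Big(\mathrm{Id}+s^{-1}\big(k(z_a,z_b)\big)_{a,b\le n}\Big),
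\qquad \N=1+J\,\Gamma_n(J\lambda).
\]
We always have $\N\le1+n/\lambda$. Our bounds are expressed through
\[
\Delta(h)=\D(h)+\frac{\lambda\|h\|_\HH^2+\N}{n},\qquad \Delta=\inf_{h\in\HH}\Delta(h),
\]
which has the form of the risk bound for a single ridge regression.

\subsection{Error decomposition}

Fix a candidate $h$. For another candidate $f$, put
\[
d_t=f_t-h_t,\qquad d'_t=[f]_t-[h]_t,\qquad \zeta_{t+1}=[h]_{t+1}(X_{t+1})-P_t[h]_{t+1}(X_t),
\]
with $d_T=d'_T=0$. For $f,h\in\HH$ we then have
\begin{equation}\label{eq:split}
\langle F(f),f-h\rangle=
\underbrace{\sum_t\omega_td_t(d_t-d'_{t+1})}_{\mathrm I}
+\underbrace{\sum_t\omega_td_t\beta_t}_{\mathrm{II}}
-\underbrace{\sum_t\omega_td_t\zeta_{t+1}}_{\mathrm{III}} .
\end{equation}
We estimate each term over the whole path. The first two estimates are deterministic and hold for all candidates $f,h$. In particular they apply to $f=f^{i+1}$, which depends on the future of the path.

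\paragraph{Term I: Propagation Error.}
This term couples consecutive dates. It is nonnegative, and an increase of the weights at a date gives control of the error at that date.

\begin{lemma}\label{lem:energy}
If $1=\omega_{-1}\le\omega_0\le\dots\le\omega_{T-1}$, then on every path
\[
2\,\mathrm I\ge(d'_0)^2+\sum_t(\omega_t-\omega_{t-1})d_t^2+\sum_t(d_t-d'_t)^2+2\sum_t([f]_t-G_t)(G_t-h_t)^+ .
\]
\end{lemma}

To interpret the last sum, take $h=C$. Then $(G_t-C_t)^+$ is the cost of failing to exercise at date $t$, and $[f]_t-G_t>\eta$ before $\tau_\eta(f)$. So this sum controls the total cost of exercising late. The cost of exercising early is paid at one date only, and the jump of the weights at $\tau$ controls it.

\paragraph{Term II: Approximation Error.}
Term I absorbs the Bellman residual of $h$, up to the defect.

\begin{lemma}\label{lem:residual}
There are measurable functions $p_t\ge0$ and $q_t$, which do not depend on $f$ or $\omega$, such that
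\[
[h]_t-P_t[h]_{t+1}=p_t+q_t,\qquad \E\Big(\sum_t|q_t|\Big)^2\le\D(h),
\]
and such that, whenever $1=\omega_{-1}\le\dots\le\omega_{T-1}\le4$,
\[
2(\mathrm I+\mathrm{II})\ge(d'_0)^2+\sum_t\Big(\omega_t-\omega_{t-1}-\frac1{2T}\Big)d_t^2+2\sum_t([f]_t-G_t)p_t-32\sum_t\psi_t .
\]
\end{lemma}

\paragraph{Term III: Monte Carlo Error.}
Take $f=f^{i+1}$ and $h\in\HH$, and write $r=\|f^{i+1}-f^i\|_{\Lambda_i}$. Then $\mathrm{III}=\langle f^{i+1}-h,\xi\rangle$, where $\xi=\sum_t\omega_t\zeta_{t+1}\phi_t$. Given the earlier paths, $\xi$ is a sum of martingale differences, so $\E\langle f^i-h,\xi\rangle=0$. It follows that
\begin{equation}\label{eq:III}
\begin{split}
\E\,\mathrm{III}&\le\tfrac14\E r^2+\E\|\xi\|_{\Lambda_i^{-1}}^2
\le\tfrac14\E r^2+16\,\E\sum_tL_t\zeta_{t+1}^2\\
&\le\tfrac14\E r^2+32\,\E L^i+16\,\D(h).
\end{split}
\end{equation}
The last step is Lemma~\ref{lem:variance}, applied to $[h]$. It rests on the fact that the total variance of a bounded supermartingale is bounded independently of its length. The jumps of $m_t$ in \eqref{eq:weights} pay for the gain updates, and Lemma~\ref{lem:potential} shows that these updates ensure $\sum_iL^i\le4\N$.

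Combining the three estimates gives our main result. The proof is in Appendix~\ref{app:final}.

\begin{theorem}[Horizon-Free Error Bound]\label{thm:main}
There is an absolute constant $c$ such that, under Assumptions~\ref{ass:data} and~\ref{ass:rkhs}, Algorithm~\ref{alg} satisfies, for every $T\ge1$,
\begin{align}
\E\|\widehat V_0-V_0\|^2_{L^2_{\mu_0}}+\frac1T\sum_t\E\|\widehat C_t-C_t\|_{L^2_{\mu_t}}^2&\le c\,\Delta,\label{eq:value}\\
\E\Loss(\widehat\tau)&\le c\Big(\eta+\frac\Delta\eta\Big).\label{eq:policy}
\end{align}
If $C\in\HH$, then along an independent path we also have
\begin{equation}\label{eq:max}
\E\max_{t<T}|\widehat C_t-C_t|\le c\sqrt n\,\Delta(C).
\end{equation}
\end{theorem}

Given any upper bound $\bar\Delta$ on $\Delta$, the choice $\eta=\bar\Delta^{1/2}$ makes both the left side of \eqref{eq:value} and $(\E\Loss(\widehat\tau))^2$ of order $\bar\Delta$. We call these two quantities the \emph{squared errors}.

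\begin{corollary}[Rates]\label{cor:rates}
Suppose that $C\in\HH$ and $\|C\|_\HH\le B$, where $1\le B\le\sqrt n$. For suitable $\lambda$ and $\eta$, and uniformly in $T$, the squared errors are
\begin{enumerate}
\item[(a)] $O(B/\sqrt n)$ for every kernel;
\item[(b)] $O((B^2+K\log^2n)/n)$ if $\dim\HH=K$;
\item[(c)] $O((B^2+a\log n)\,n^{-1/(1+\alpha)})$ if $\Gamma_n(s)\le a(n/s)^\alpha$ for all $s\ge1$, where $0<\alpha\le1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $h=C$, with $\lambda=\sqrt n/B$, $\lambda=1$ and $\lambda=n^{\alpha/(1+\alpha)}$ respectively. In (b), use $\Gamma_n(J)\le K\log(1+n)$.
\end{proof}

Up to the logarithms, these are the familiar rates of one well-specified kernel regression \citep{caponnetto}.

\begin{example}[American Options (cont.)]
In Example~\ref{ex:1}, fix a kernel on $[0,1]\times\R^d$ and restrict it to the exercise dates. Restriction increases neither norms nor the information gain. Thus every $H$ in this RKHS that satisfies the conditions of the example gives a bound on $\Delta$ that remains finite as $T\to\infty$ with $n$ fixed.

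Alternatively, each date may have its own space $\HH_t$ with kernel $k_t$, as in \citet{dvf}. This is the case $k((t,x),(s,y))=\one\{t=s\}k_t(x,y)$, in which $\|h\|_\HH^2=\sum_t\|h_t\|_{\HH_t}^2$. Suppose that $\|C_t\|_{\HH_t}\le B$ for all $t$, with $1\le B\le\sqrt{n/T}$. Corollary~\ref{cor:rates} gives squared errors
\begin{equation}\label{eq:perdate}
O\big(B\sqrt{T/n}\big),\qquad\text{and}\qquad O\big(T(B^2+K\log^2n)/n\big)\ \text{ if }\dim\HH_t\le K .
\end{equation}
Here $T$ enters only through the size of the function class.

More generally, suppose that $\inf_g\{\|g-C_t\|^2_{L^2_{\mu_t}}+s\|g\|_{\HH_t}^2\}\le as^\gamma$ for all $t$ and all $s>0$. This follows from a source condition with exponent $\gamma\in(0,1]$ \citep{smale}. If $n^\gamma\ge T^{2-\gamma}$, then \eqref{eq:crude} and the choice $\lambda=(n^\gamma/T^{2-\gamma})^{1/(1+\gamma)}$ give squared errors
\[
O\big((1+a)\,T^{(2-\gamma)/(1+\gamma)}\,n^{-\gamma/(1+\gamma)}\big).
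\]
This is the rate in $n$ of \eqref{eq:dvf}, now under a condition on the true continuation values only.
\end{example}

\begin{remark}[Confidence and tuning]
With probability at least $1/2$, the loss of a run is at most twice its mean. One can make $\lceil\log_2(2/\delta)\rceil$ runs on independent samples and compare the resulting rules on fresh paths. By Hoeffding's inequality, this gives a guarantee with probability $1-\delta$. The same comparison selects $\lambda$ and $\eta$ from dyadic grids. Neither step introduces $T$.
\end{remark}

\section{Optimality and Multiple Exercise Rights}\label{sec:more}

In the following lower bounds, a \emph{method} is any possibly randomized map from $n$ paths to a stopping rule. It may know the kernel and the payoff, and its running time is unrestricted.

\begin{theorem}[Lower Bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(i)] Let $KT\le n$. There are spaces $\HH_t$ of dimension at most $K+2$, with kernels bounded by one, such that every method has
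\[
\E\Loss\ge\tfrac1{23}\sqrt{KT/n}
\]
on some problem with $\|C_t\|^2_{\HH_t}\le2+K^2T/(16n)$ for all $t$.
\item[(ii)] Let $T\ge8$ and let $n$ be arbitrary. There are a one-dimensional RKHS and a function $h$ in its unit ball such that every method has $\E\Loss\ge1/(10T)$ on some problem with
\[
\E\max_{t<T}(h_t-C_t)^2\le5T^{-3}\qquad\text{and}\qquad\D(h)\le2T^{-2}.
\]
\end{enumerate}
\end{theorem}

For $2\le B\le\sqrt{n/T}$, the choice $K=\lfloor B\sqrt{n/T}\rfloor$ in (i) shows that the first bound in \eqref{eq:perdate} is minimax optimal for the loss, up to an absolute constant. The second is optimal up to $\log^2n$ when $B^2$ is of order $K$. Taking $T=1$ gives the same conclusions for Corollary~\ref{cor:rates}(a) and (b), and one can append dates with zero payoff to reach any horizon. In particular, \emph{over problems with $\|C\|_\HH\le B$, where $2\le B\le\sqrt n$, the minimax loss has order $(B^2/n)^{1/4}$ for every $T$.}

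Part (ii) shows that no method satisfies Theorem~\ref{thm:main} with the $L^2$ approximation error in place of the defect. This remains true when the maximum over dates is taken inside the expectation. In that example, $\D(h)^{1/2}$ has the order of the unavoidable loss.

We now add a controlled state. An agent holds $M$ units. At date $t$ she sees offers $1\ge G_t^1\ge\dots\ge G_t^M\ge0$, which are functions of $X_t$. Selling $l$ units earns $G_t^1+\dots+G_t^l$. This covers swing options and liquidation with concave increasing revenue.

For $f_t\in\R^M$, let $f_t^\downarrow$ be obtained by clipping the coordinates to $[0,1]$ and sorting them in decreasing order. Let $[f]_t$ list, in decreasing order, the $M$ largest of the $2M$ coordinates of $(f_t^\downarrow,G_t)$, and let $[f]_T=G_T$. The marginal continuation values are given by $C_t=P_t[C]_{t+1}$; compare \citet{derman} and \citet{meinshausen}.

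The rule associated with $f$ is as follows. An agent holding $y$ units at date $t<T$ accepts offer $l\le y$ if and only if
\[
(f_t^\downarrow)^{y-l+1}\le G_t^l+\eta .
\]
At date $T$ she sells what remains. We run Algorithm~\ref{alg} in $\HH^M$, with $\Lambda_i$ acting on each coordinate. In \eqref{eq:weights}, we replace $\one\{t\ge\tau\}$ by the fraction of the $M$ units that the rule of $f^i$ sells up to and including date $t$.

\begin{theorem}[Multiple Exercise Rights]\label{thm:swing}
Suppose that $C^1,\dots,C^M\in\HH$, and let $\Delta_M=(\lambda\sum_j\|C^j\|_\HH^2+M\N)/n$. The expected revenue of the learned rule is within $cM(\eta+\Delta_M/\eta)$ of the optimum, where $c$ is an absolute constant.
\end{theorem}

\section{Conclusions and Future Work}

We have shown that statistical errors need not accumulate in the Bellman recursion of a stopping problem. If the continuation value lies in a kernel class, the number of paths needed is that of one regression over the class, up to logarithms of $n$. A polynomial-time algorithm attains this for every number of dates.

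Several questions remain. Our analysis requires bounded payoffs, and we have not tested the method numerically. The running time still depends on $T$, and the simple solver used here can probably be improved. The defect is sensitive to oscillations of the approximation error and to violations of the obstacle, so a small uniform approximation error does not by itself make it small uniformly in $T$. We do not know an efficient horizon-free method under uniform approximation alone. It would also be useful to identify further control problems whose Bellman map is nonexpansive along each path, since that property is the basis of our proof.

\section*{Impact Statement}
This is a theoretical study of sample complexity. Its guarantees concern the law that generates the training paths and do not protect against errors in a financial model.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et al.(2011)]{abbasi} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
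\bibitem[Azar et al.(2013)]{azar} M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning} 91, 2013.
\bibitem[Bhandari et al.(2018)]{bhandari} J. Bhandari, D. Russo and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. \emph{COLT}, 2018.
\bibitem[Bianchi(2016)]{bianchi} P. Bianchi. Ergodic convergence of a stochastic proximal point algorithm. \emph{SIAM J. Optim.} 26, 2016.
\bibitem[Caponnetto and De Vito(2007)]{caponnetto} A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 2007.
\bibitem[Chen and Goldberg(2018)]{chen} Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.
\bibitem[Choi and Van Roy(2006)]{choi} D. Choi and B. Van Roy. A generalized Kalman filter for fixed point approximation and efficient temporal-difference learning. \emph{Discrete Event Dyn. Syst.} 16, 2006.
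\bibitem[Della Vecchia and Filipovi\'c(2025)]{dvf} A. Della Vecchia and D. Filipovi\'c. Error propagation in dynamic programming: from stochastic control to American option pricing. arXiv:2509.20239, 2025.
\bibitem[Derman et al.(1972)]{derman} C. Derman, G. J. Lieberman and S. M. Ross. A sequential stochastic assignment problem. \emph{Management Science} 18, 1972.
\bibitem[Egloff(2005)]{egloff} D. Egloff. Monte Carlo algorithms for optimal stopping and statistical learning. \emph{Ann. Appl. Probab.} 15, 2005.
\bibitem[El Karoui et al.(1997)]{elkaroui} N. El Karoui, C. Kapoudjian, E. Pardoux, S. Peng and M. C. Quenez. Reflected solutions of backward SDE's, and related obstacle problems for PDE's. \emph{Ann. Probab.} 25, 1997.
\bibitem[Falk(1974)]{falk} R. S. Falk. Error estimates for the approximation of a class of variational inequalities. \emph{Math. Comp.} 28, 1974.
\bibitem[Goel et al.(2017)]{goel} K. Goel, C. Dann and E. Brunskill. Sample efficient policy search for optimal stopping domains. \emph{IJCAI}, 2017.
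\bibitem[Guan and Mi\v{s}i\'c(2022)]{guan} X. Guan and V. V. Mi\v{s}i\'c. Randomized policy optimization for optimal stopping. arXiv preprint, 2022.
\bibitem[Jiang and Agarwal(2018)]{jiang} N. Jiang and A. Agarwal. Open problem: the dependence of sample complexity lower bounds on planning horizon. \emph{COLT}, 2018.
\bibitem[Liu and Olshevsky(2021)]{liu} R. Liu and A. Olshevsky. Temporal difference learning as gradient splitting. \emph{ICML}, 2021.
\bibitem[Longstaff and Schwartz(2001)]{ls} F. A. Longstaff and E. S. Schwartz. Valuing American options by simulation: a simple least-squares approach. \emph{Rev. Financ. Stud.} 14, 2001.
\bibitem[Meinshausen and Hambly(2004)]{meinshausen} N. Meinshausen and B. M. Hambly. Monte Carlo methods for the valuation of multiple-exercise options. \emph{Math. Finance} 14, 2004.
\bibitem[Multerer et al.(2026)]{multerer} M. Multerer, P. Schneider and C. Segala. Low-rank kernel methods for American option pricing. arXiv:2605.06349, 2026.
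\bibitem[Munos and Szepesv\'ari(2008)]{munos} R. Munos and C. Szepesv\'ari. Finite-time bounds for fitted value iteration. \emph{JMLR} 9, 2008.
\bibitem[Ollivier(2018)]{ollivier} Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv preprint, 2018.
\bibitem[Peskir and Shiryaev(2006)]{peskir} G. Peskir and A. Shiryaev. \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser, 2006.
\bibitem[Smale and Zhou(2003)]{smale} S. Smale and D.-X. Zhou. Estimating the approximation error in learning theory. \emph{Anal. Appl.} 1, 2003.
\bibitem[Srinivas et al.(2010)]{srinivas} N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{ICML}, 2010.
\bibitem[Tamar et al.(2014)]{tamar} A. Tamar, P. Toulis, S. Mannor and E. M. Airoldi. Implicit temporal differences. arXiv preprint, 2014.
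\bibitem[Tsitsiklis and Van Roy(1999)]{tvr99} J. N. Tsitsiklis and B. Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. \emph{IEEE Trans. Automat. Control} 44, 1999.
\bibitem[Tsitsiklis and Van Roy(2001)]{tvr01} J. N. Tsitsiklis and B. Van Roy. Regression methods for pricing complex American-style options. \emph{IEEE Trans. Neural Netw.} 12, 2001.
\bibitem[Tsybakov(2009)]{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Weisz et al.(2021)]{weisz} G. Weisz, P. Amortila and C. Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. \emph{ALT}, 2021.
\bibitem[Zanger(2013)]{zanger} D. Z. Zanger. Quantitative error estimates for a least-squares Monte Carlo algorithm for American option pricing. \emph{Finance Stoch.} 17, 2013.
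\bibitem[Zhang et al.(2022)]{zjd} Z. Zhang, X. Ji and S. S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. \emph{COLT}, 2022.
\bibitem[Zhang et al.(2024)]{zlcd} Z. Zhang, J. D. Lee, Y. Chen and S. S. Du. Horizon-free regret for linear Markov decision processes. \emph{ICLR}, 2024.
\bibitem[Zhou and Gu(2022)]{zhougu} D. Zhou and Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}

We begin with a weighted bound on the total variance. Here $\E_t$ denotes conditional expectation at date $t$.

\begin{lemma}\label{lem:variance}
Let $(g_t)_{t\le T}$ be adapted with values in $[0,1]$. Suppose that $g_t-\E_tg_{t+1}=p_t+q_t$, where $p,q$ are adapted, $p_t\ge0$, and $Q=\sum_t|q_t|$ satisfies $\E Q^2\le D$. Let $\zeta_{t+1}=g_{t+1}-\E_tg_{t+1}$. Let $(L_t)_{t<T}$ be adapted and nondecreasing with values in $[0,1]$, and put $L=L_{T-1}$. Then
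\[
\E\sum_tL_t\zeta_{t+1}^2\le2\,\E L+D,\qquad
\E\Big(\sum_t\sqrt{L_t}\,p_t\Big)^2\le9(\E L+D).
\]
\end{lemma}

\begin{proof}
If $0=x_{-1}\le x_0\le\dots\le x_{T-1}$ and $y_t\in[0,1]$, summation by parts gives
\begin{equation}\label{eq:abel}
\Big|\sum_tx_t(y_{t+1}-y_t)\Big|=\Big|\sum_t(x_t-x_{t-1})(y_T-y_t)\Big|\le x_{T-1}.
\end{equation}
Take $y_t=(1-g_t)^2$. Then
\[
\E_t\zeta_{t+1}^2=\E_ty_{t+1}-(1-g_t+p_t+q_t)^2\le\E_ty_{t+1}-y_t+2|q_t| .
\]
Multiply by $L_t$, sum and take expectations. By \eqref{eq:abel}, the result is at most $\E L+2\E[LQ]$. Since $2LQ\le L+Q^2$, the first claim follows.

For the second claim, write $p_t=(g_t-g_{t+1})+\zeta_{t+1}-q_t$. By \eqref{eq:abel},
\[
0\le\sum_t\sqrt{L_t}\,p_t\le\sqrt L+\Big|\sum_t\sqrt{L_t}\,\zeta_{t+1}\Big|+Q .
\]
By orthogonality of martingale differences and the first claim, the second moment is at most $3(\E L+2\E L+D+D)$.
\end{proof}

The next lemma adapts the elliptical potential argument to our gain update.

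\begin{lemma}\label{lem:potential}
For every sample, $\sum_{i\le n}L^i\le4\N$.
\end{lemma}

\begin{proof}
In a round with $m_{T-1}=0$ we have $L^i<2^{-J}\le1/n$. In any other round, let $j\ge1$ be the least index with $L^i\ge2^{-j}$. Then $\sigma$ is the first date with $\ell_\sigma\ge2^{-j}$, and $L^i\le2^{1-j}\le2\ell_\sigma$.

By the matrix determinant lemma, the sum of $\log(1+\ell_\sigma/J)$ over these rounds equals $\log\det(\mathrm{Id}+\mathbf K/(J\lambda))$, where $\mathbf K$ is the Gram matrix of the selected features $\phi_\sigma$. This is at most $\Gamma_n(J\lambda)$. Since $x\le2\log(1+x)$ on $[0,1]$, we obtain $\sum_iL^i\le1+4J\Gamma_n(J\lambda)$.
\end{proof}

We finally check that the implicit step is well defined and can be computed.

\begin{lemma}\label{lem:solver}
In round $i$, let $R(f)=f-f^i+\Lambda_i^{-1}F(f)$. The iteration $f\leftarrow f-R(f)/(9T)^2$, started at $f^i$, reaches \eqref{eq:step} in $O(T^2\log(nT))$ steps. Moreover $\|f^i\|_{\Lambda_i}\le5nT$ for all $i\le n+1$, and Algorithm~\ref{alg} runs in time polynomial in $n$ and $T$.
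\end{lemma}

\begin{proof}
We have $\langle F(f)-F(h),f-h\rangle=\mathrm I\ge0$ by Lemma~\ref{lem:energy}. Hence $R$ is $1$-strongly monotone for $\langle\cdot,\cdot\rangle_{\Lambda_i}$. Since $\omega_t\le4$ and $\ell_t\le1$, it is Lipschitz with constant $1+8T\le9T$. The iteration is therefore a contraction with factor $(1-(9T)^{-2})^{1/2}$, and its fixed point is the unique zero of $R$.

Suppose that $\|R(f)\|_{\Lambda_i}\le1$, and put $\rho=\|f^i\|_{\Lambda_i}+4T+1$. The weights jump by at least $1/J$ at $\sigma$. Lemma~\ref{lem:energy} with $h=0$ thus gives
\[
2\langle F(f)-F(0),f\rangle\ge\|f\|^2_{\Lambda_{i+1}}-\|f\|^2_{\Lambda_i}.
\]
Pair $R(f)$ with $f$ and use $\|F(0)\|_{\Lambda_i^{-1}}\le4T$. This yields
\[
\|f\|^2_{\Lambda_i}+\|f\|^2_{\Lambda_{i+1}}\le2\rho\|f\|_{\Lambda_i}\le\rho^2+\|f\|^2_{\Lambda_i},
\]
so $\|f\|_{\Lambda_{i+1}}\le\rho$. The norm bound follows by induction. It also shows that $f^i$ is within $10nT$ of the zero of $R$, which gives the iteration count. All iterates lie in the span of the at most $nT$ observed features, and $\Lambda_i^{-1}$ is updated by the Sherman--Morrison formula. Each step is thus a matrix computation of polynomial size.
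\end{proof}

\section{Technical Details on Section~\ref{sec:err}}

\subsection{Term I}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
We have $2d_t(d_t-d'_{t+1})\ge d_t^2-(d'_{t+1})^2$. Since $d'_T=0$ and $\omega_{-1}=1$, summing gives
\begin{equation}\label{eq:telescope}
2\,\mathrm I\ge(d'_0)^2+\sum_t(\omega_t-\omega_{t-1})d_t^2+\sum_t\omega_{t-1}\big(d_t^2-(d'_t)^2\big).
\end{equation}
Now $d_t^2-(d'_t)^2=(d_t-d'_t)^2+2d'_t(d_t-d'_t)$ and $\omega_{t-1}\ge1$. It therefore suffices to show that
\[
d'_t(d_t-d'_t)\ge([f]_t-G_t)(G_t-h_t)^+ .
\]
The left side is nonnegative, because clipping is nondecreasing and $1$-Lipschitz. The right side vanishes unless $h_t<G_t<[f]_t$. In that case $[h]_t=G_t$ and $f_t\ge[f]_t$. Hence $d'_t=[f]_t-G_t$ and $d_t-d'_t\ge G_t-h_t$.
\end{proof}

\subsection{Term II}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
Call a point of $\mathcal S$ \emph{regular} if $T\beta_t\le\beta_t+[h]_t-G_t$ there. At a regular point, $\psi_t=T\beta_t^2$. At any other point, $\beta_t>0$ and $\psi_t=\beta_t^2+\beta_t([h]_t-G_t)$. Set $(s_t,\beta_t^\circ)=(|\beta_t|,0)$ at regular points and $(s_t,\beta_t^\circ)=(0,\beta_t)$ elsewhere.

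Let $b_t=[h]_t-P_t[h]_{t+1}=[h]_t-h_t+\beta_t$. We claim that
\[
-s_t\le b_t\le(G_t-h_t)^++\beta^\circ_t+s_t .
\]
The upper bound follows from $[h]_t-h_t\le(G_t-h_t)^+$. For the lower bound, if $h_t\le1$, then $b_t\ge\beta_t\ge-s_t$. If $h_t>1$, then $[h]_t=1$ and $b_t\ge0$.

Define $p_t=(b_t-s_t)^+$ and $q_t=b_t-p_t$. Then
\begin{equation}\label{eq:pq}
0\le p_t\le(G_t-h_t)^++\beta_t^\circ,\qquad |q_t|\le s_t .
\end{equation}
By Cauchy--Schwarz, $(\sum_t|q_t|)^2\le T\sum_ts_t^2\le\sum_t\psi_t$. This proves the first assertion.

At a regular point, Young's inequality and $\omega_t\le4$ give
\[
2\omega_td_t\beta_t\ge-\frac{d_t^2}{2T}-32\psi_t .
\]
At any other point, write $d_t=([f]_t-G_t)-([h]_t-G_t)+(d_t-d'_t)$. Then
\begin{align*}
2\omega_td_t\beta_t&\ge2([f]_t-G_t)\beta_t-8([h]_t-G_t)\beta_t-(d_t-d'_t)^2-16\beta_t^2\\
&\ge2([f]_t-G_t)\beta_t^\circ-(d_t-d'_t)^2-16\psi_t .
\end{align*}
Add these inequalities to Lemma~\ref{lem:energy} and use \eqref{eq:pq}.
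\end{proof}

\subsection{Final Bound}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $h\in\HH$ and write $\D=\D(h)$. In round $i$, the quantities $d_t,d'_t$ refer to $f=f^{i+1}$ on path $i$. All variables below are bounded, by Lemma~\ref{lem:solver}.

\emph{Step 1: a potential inequality.} Let $e=f^{i+1}-f^i+\Lambda_i^{-1}F(f^{i+1})$. Expanding the square and using \eqref{eq:split}, we find
\[
\|f^i-h\|^2_{\Lambda_i}-\|f^{i+1}-h\|^2_{\Lambda_i}
=r^2+2(\mathrm I+\mathrm{II}-\mathrm{III})-2\langle e,f^{i+1}-h\rangle_{\Lambda_i}.
\]
By \eqref{eq:step},
\[
2\langle e,f^{i+1}-h\rangle_{\Lambda_i}\le\frac1{2n}\|f^{i+1}-h\|^2_{\Lambda_{i+1}}+\frac2n .
\]
By the choice of weights,
\[
\sum_t\Big(\omega_t-\omega_{t-1}-\frac1{2T}\Big)d_t^2\ge\frac1{2T}\sum_td_t^2+d_\tau^2+\frac{d_\sigma^2}{J},
\]
where the last term is omitted if the gain is not updated. That term is exactly $\|f^{i+1}-h\|^2_{\Lambda_{i+1}}-\|f^{i+1}-h\|^2_{\Lambda_i}$. Define $\Phi_i=\E\|f^i-h\|^2_{\Lambda_i}$ and
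\[
U_i=\E\Big[\frac{r^2}2+(d'_0)^2+\frac1{2T}\sum_td_t^2+d_\tau^2+2\sum_t([f^{i+1}]_t-G_t)p_t\Big].
\]
Every term in $U_i$ is nonnegative. Lemma~\ref{lem:residual} and \eqref{eq:III} now give
\begin{equation}\label{eq:rec}
\Big(1-\frac1{2n}\Big)\Phi_{i+1}+U_i\le\Phi_i+64\,\E L^i+64\,\D+\frac2n .
\end{equation}
Multiply by $(1-\frac1{2n})^{i-1}$ and sum. We have $(1-\frac1{2n})^n\ge\frac12$ and $\Phi_1=\lambda\|h\|_\HH^2$. By Lemma~\ref{lem:potential}, we conclude that
\begin{equation}\label{eq:total}
\max_{i\le n}\Phi_i\le516\,n\Delta(h),\qquad
\frac1n\sum_{i\le n}U_i\le516\,\Delta(h),\qquad
\frac1n\sum_{i\le n}\E L^i\le4\Delta(h).
\end{equation}

\emph{Step 2: the value function.} Path $i$ is independent of $f^i$, so it serves as a test path for $f^i$. On this path,
\begin{equation}\label{eq:move}
\big|[f^{i+1}]_t-[f^i]_t\big|\le|f^{i+1}_t-f^i_t|\le r\sqrt{L_t}\le r\qquad(t<T).
\end{equation}
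Consequently
\[
\E\big\|[f^i]_0-[h]_0\big\|^2_{L^2_{\mu_0}}+\frac1T\sum_t\E\|f^i_t-h_t\|^2_{L^2_{\mu_t}}\le8U_i .
\]
To compare $h$ with $C$, apply Lemma~\ref{lem:residual} with $f=C$ and $\omega_t=1+(t+1)/T$. For this choice, $d_t-\E_td'_{t+1}+\beta_t=C_t-P_tV_{t+1}=0$, so $\E(\mathrm I+\mathrm{II})=0$. Hence
\[
\big\|V_0-[h]_0\big\|^2_{L^2_{\mu_0}}+\frac1T\sum_t\|C_t-h_t\|^2_{L^2_{\mu_t}}\le64\,\D .
\]
The triangle inequality, convexity and \eqref{eq:total} give \eqref{eq:value} with $\Delta(h)$ in place of $\Delta$.

\emph{Step 3: the exercise rule.} For every stopping time $\rho$, optional stopping gives
\[
\E[h]_\rho=\E[h]_0-\E\sum_{t<\rho}(p_t+q_t).
\]
Since $G\le[h]$ and $p\ge0$, it follows that $\E V_0\le\E[h]_0+\sqrt\D$. Applying the same identity to $\tau=\tau_\eta(f^i)$ on path $i$, we get
\begin{equation}\label{eq:loss}
\E\Loss(\tau)\le2\sqrt\D+\E\sum_{t<\tau}p_t+\E([h]_\tau-G_\tau).
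\end{equation}
For $t<\tau$ we have $[f^i]_t-G_t>\eta$. Put $S=\sum_t\sqrt{L_t}\,p_t$. By \eqref{eq:move} and Lemma~\ref{lem:variance},
\[
\eta\,\E\sum_{t<\tau}p_t\le\E\sum_t([f^{i+1}]_t-G_t)p_t+\E[rS]
\le U_i+\tfrac12\E S^2\le U_i+5\,\E L^i+5\,\D .
\]
If $\tau=T$, then $[h]_\tau=G_\tau$. Otherwise $[f^i]_\tau\le G_\tau+\eta$, and \eqref{eq:move} gives $[h]_\tau-G_\tau\le\eta+|d_\tau|+r$. By Cauchy--Schwarz, $\E(|d_\tau|+r)\le\sqrt{3U_i}$. Substituting in \eqref{eq:loss},
\[
\E\Loss(\tau_\eta(f^i))\le\eta+2\sqrt\D+\sqrt{3U_i}+\frac{U_i+5\,\E L^i+5\,\D}{\eta}.
\]
Average over $i$, and use \eqref{eq:total} together with $2\sqrt{\Delta(h)}\le\eta+\Delta(h)/\eta$. This gives \eqref{eq:policy} with $\Delta(h)$ in place of $\Delta$. The algorithm does not depend on $h$, so we may take the infimum over $h$ here and in Step 2.

\emph{Step 4: all dates at once.} If $C\in\HH$, take $h=C$. On path $i$ we have $\max_t|f_t^i-C_t|\le\|f^i-C\|_{\Lambda_i}\sqrt{L^i}$. The expectation is at most $(\Phi_i\,\E L^i)^{1/2}$. Averaging over $i$ and using \eqref{eq:total} proves \eqref{eq:max}.
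\end{proof}

\section{Technical Details on Section~\ref{sec:more}}

\subsection{Lower Bounds}

Both constructions use a winning state with payoff $1$ and an absorbing cemetery state with payoff $0$. The winning state leads to the cemetery. At both states the continuation value and the features are zero.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
We use Assouad's method \citep{tsybakov}. Let $\delta=\sqrt{KT/(32n)}\le1/4$, and choose signs $\varsigma_{s,j}$ for $0\le s<T$ and $1\le j\le K$. Draw $(s,j)$ uniformly. Before date $s$ the chain stays in a waiting state $w$ with payoff $0$. At date $s$ it is in state $j$, with payoff $1/2$. It then moves to the winning state with probability $1/2+\varsigma_{s,j}\delta$, and otherwise to the cemetery. This is a Markov chain with $C_t(j)=1/2+\varsigma_{t,j}\delta$ and $C_t(w)\in[0,1]$.

At each date, give state $j$ the feature $(e_0+e_j)/\sqrt2$ and give $w$ the feature $e_{K+1}$, where $e_0,\dots,e_{K+1}$ are orthonormal. Then
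\[
\|C_t\|_{\HH_t}^2\le\tfrac12+2K\delta^2+1\le2+K^2T/(16n).
\]

Given $(s,j)$, a rule loses at least $\delta$ if it stops by date $s$ when $\varsigma_{s,j}=1$, or if it continues past $s$ when $\varsigma_{s,j}=-1$. Changing one sign changes the law of the sample by a Kullback--Leibler divergence of at most $16n\delta^2/(KT)=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. For uniformly random signs, the decision at each $(s,j)$ is therefore wrong with probability at least $1/4$. So for some choice of signs, the expected loss is at least $\delta/4\ge\frac1{23}\sqrt{KT/n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $\delta=1/T$. The chain starts uniformly at one of $N$ labels, each of which is either good or bad. At each step it stays at its label with probability $1-\delta$. On leaving a good label, it moves to the winning state or to the cemetery with equal probabilities. On leaving a bad label, it moves to the cemetery. A label pays $1/2-\delta$ before date $T$, and $1/2$ at date $T$. The single feature is the indicator of the set of labels, and $h$ is one half of it.

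At a good label, $C_t=1/2$ and $\beta_t=0$. At a bad label, $V_t\in[1/2-\delta,1/2]$, so that $|C_t-1/2|\le3\delta/2$. There we also have $\beta_t=\delta/2$ and $[h]_t-G_t=\delta$, so that $\psi_t\le3\delta^2/4$. Both bounds on $h$ in the statement thus hold whenever the fraction of bad labels is at most $2\delta$.

Let each label be bad with probability $\delta$, independently. With probability at least $1-n/N$, the label of a test path does not occur in the sample. In that case its type is independent of the learned rule. Condition on the rule, including its randomization, and on this label. Let $s\le T$ be the date at which the rule stops if the chain is still at the label.

If $s<T$, the loss on a good label is at least $\delta(1-\delta)^{T-1}\ge\delta/e$. If $s=T$, the loss on a bad label is at least $1/2-\delta-1/(2e)\ge1/8$. The conditional expected loss is therefore at least
\[
\min\{(1-\delta)\delta/e,\ \delta/8\}=\delta/8 .
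\]
As $N\to\infty$, the probability that the bad fraction exceeds $2\delta$ tends to zero. Hence, for large $N$, some assignment with bad fraction at most $2\delta$ has expected loss at least $\delta/10$.
\end{proof}

\subsection{Multiple Exercise Rights}

\begin{proof}[Proof of Theorem~\ref{thm:swing}]
The maximum over $0\le l\le y$ of $\sum_{j\le l}G_t^j+\sum_{j\le y-l}C_t^j$ is the sum of the $y$ largest coordinates of $(C_t,G_t)$. By backward induction, the optimal value with $y$ units is therefore $\sum_{j\le y}[C]_t^j$. Each $[C]^j$ is a $[0,1]$-valued supermartingale with predictable decrement $p_t^j=[C]_t^j-C_t^j\ge0$.

In round $i$, let $y_t$ be the inventory at date $t$ under the rule of $f^i$, and let $a_t$ be the number of offers that it accepts. For $l\le y_t$, put $\gamma_{t,l}=G_t^l-C_t^{y_t-l+1}$, which is nonincreasing in $l$. Telescoping the optimal value along the path shows that the expected loss of the rule is
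\begin{equation}\label{eq:swingloss}
\E\sum_t\Big(\sum_{l\le a_t}\gamma_{t,l}^-+\sum_{a_t<l\le y_t}\gamma_{t,l}^+\Big).
\end{equation}
We also have $\sum_{l\le y_t}\gamma_{t,l}^+=\sum_{j\le y_t}p_t^j$.

Take $h=C$ and $f=f^{i+1}$, so that $d_t,d'_t\in\R^M$. We claim that
\begin{equation}\label{eq:sort}
|d_t|^2-|d'_t|^2\ge2E_t,\qquad\text{where }\
E_t=\sum_{l\le y_t}\big((f_t^\downarrow)^{y_t-l+1}-G_t^l\big)^+\gamma_{t,l}^+ .
\end{equation}
Clipping and sorting are nonexpansive in the Euclidean norm, so the vectors $(f_t^\downarrow,G_t)$ and $(C_t,G_t)$ are at distance at most $|d_t|$. For each positive term of $E_t$, swap the entries $C_t^{y_t-l+1}$ and $G_t^l$ in the second vector. These swaps are disjoint, and together they lower the squared distance by exactly $2E_t$. Sorting both vectors and keeping the first $M$ entries cannot increase it. This proves \eqref{eq:sort}.

Inequality \eqref{eq:telescope} holds with Euclidean norms, so $F$ is again monotone. Lemma~\ref{lem:solver} then holds with an extra factor $\sqrt M$ in the norm bound and inside the logarithm. Term II vanishes. Applying \eqref{eq:III} to each coordinate, we obtain \eqref{eq:rec} with $\D=0$, with $M\,\E L^i$ in place of $\E L^i$, and with
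\[
U_i=\E\Big[\frac{r^2}{2}+\frac1M\sum_ta_t|d_t|^2+2\sum_tE_t\Big].
\]
Hence $\frac1n\sum_iU_i\le516\,\Delta_M$.

Each coordinate of $(f^{i+1}_t)^\downarrow-(f^i_t)^\downarrow$ is at most $r\sqrt{L_t}$ in absolute value. For an accepted offer this gives $\gamma_{t,l}^-\le\eta+|d_t|+r$. Since $\sum_ta_t\le M$, Cauchy--Schwarz shows that the accepted offers contribute at most $M(\eta+\sqrt{3U_i})$ to \eqref{eq:swingloss}. For the refused offers,
\[
\eta\sum_t\sum_{a_t<l\le y_t}\gamma^+_{t,l}\le\sum_tE_t+rS,\qquad S=\sum_{j\le M}\sum_t\sqrt{L_t}\,p_t^j ,
\]
and Lemma~\ref{lem:variance} gives $\E S^2\le9M^2\,\E L^i$. Thus \eqref{eq:swingloss} is at most
\[
M\big(\eta+\sqrt{3U_i}\big)+\frac{U_i+5M^2\,\E L^i}{\eta}.
\]
By Lemma~\ref{lem:potential}, $\frac1n\sum_iM\,\E L^i\le4\Delta_M$. Averaging over $i$ completes the proof.
\end{proof}

\end{document}
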